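# A Threshold Theorem for Look-ahead with Faulty Evaluations in Zero-sum, Discounted Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study look-ahead in a zero-sum, discounted Markov game, given a simulator and a stored estimate of the Nash value. The estimate is arbitrarily wrong at each state independently with probability $\delta$, and it cannot be resampled. For action sets $\mathbb A$ and $\mathbb B$ of at least six actions each, we show that the largest fault rate that look-ahead can correct efficiently is of order $1/(|\mathbb A||\mathbb B|)$. Below a constant multiple of this rate, with the action sets fixed, a new backup rule removes the faults to any fixed accuracy using a number of calls that is polynomial in $1/(1-\gamma)$ and independent of the number of states. This holds with simultaneous moves, random transitions and cycles. Above a larger constant multiple, every algorithm needs exponentially many calls, even in deterministic games. Turn-based games with $n$ actions tolerate the much higher rate $1/(4n)$. When the non-faulty estimates are accurate enough, we also obtain near-Nash play and rollout-type policy improvement against opponents who cannot read the stored estimate. The cost per move is quasi-polynomial in general, and polynomial when transitions have bounded support.

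**Keywords:** zero-sum Markov games, look-ahead, persistent errors, large state spaces

## 1. Introduction

In a Markov game (Shapley, 1953) with a large state space, a player usually chooses actions by looking ahead to an estimated value function. Write $H=1/(1-\gamma)$ for the effective horizon. Without a value estimate, sparse sampling (Kearns et al., 1999, 2000) plans at a cost that is independent of the number of states but exponential in $H$. The purpose of the estimate is to avoid this cost.

Savagaonkar, Givan and Chong analyzed look-ahead with a random estimate that is $\epsilon$-accurate at each state with probability $1-\delta$. For values in $[0,1]$, their Theorem 12 bounds the loss by $2(\epsilon+2\delta)H$. It therefore needs $\delta\ll 1/H$, and it concerns a policy that draws the estimate afresh at every decision. With fresh draws, $\delta$ can be lowered by repetition. With a cached table or a fixed evaluation function, it cannot. Deeper minimax search is no general remedy either, since it can amplify independent errors (Beal, 1980; Nau, 1982; Pearl, 1983).

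We ask whether look-ahead can correct persistent faults that occur at a *constant* rate, independent of $H$. This is the planning analogue of von Neumann's (1956) question about reliable computation with unreliable gates. Fix the action sets. For an estimate that is exact except at its faults, we prove the following.

1. If $\delta\le 1/\big(30(|\mathbb A|+1)(|\mathbb B|+1)\big)$, the value of any game can be recovered to any fixed accuracy with $\mathrm{poly}(H)$ calls (Theorem 9).
2. If $|\mathbb A|,|\mathbb B|\ge6$ and $\delta\ge 24/(|\mathbb A||\mathbb B|)$, some fixed accuracy requires $e^{\Omega(H)}$ calls (Theorem 13).
3. In turn-based games with $n$ actions, $\delta\le1/(4n)$ suffices for the conclusion of item 1.

Theorem 10 converts the positive results into guarantees for play against opponents who cannot read the estimate. We also treat Gaussian errors.

The closest earlier result is that of Althöfer (1990). For alternating-move game trees, he showed that using the evaluations of interior nodes makes sufficiently small independent errors decay exponentially with depth. The idea of accumulating evidence along a line of play is his. Other remedies for such trees were proposed by Delcher and Kasif (1992) and Zuckerman et al. (2018). Noise thresholds are also known for detecting a planted path (Arias-Castro et al., 2008) and for searching a tree with permanently faulty advice (Boczkowski et al., 2016).

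Markov games differ from these models because play can return to a state, where the players may have to randomize again. An opponent can then lead the search over the same faults many times. Our backup rule prevents this by counting each evaluation once and solving the small game on the states already visited. Our lower bound shows that the difficulty is real: one simultaneous-move state with a self-loop can compute, almost exactly, the median of its successors' values. This is why the threshold for $n\times n$ games is of order $1/n^2$.

## 2. Definitions, Notation, and Technical Background

A game has a countable state space $\mathbb X$, finite action sets $\mathbb A$ and $\mathbb B$, a transition law $P$, and mean rewards $R(x,a,b)\in[0,1]$. Player $A$ maximizes, and player $B$ minimizes, the expectation of $(1-\gamma)\sum_t\gamma^tR_t$. Put $K=|\mathbb A||\mathbb B|$ and assume $K\ge2$. Let $\Lambda\le\infty$ bound the size of the support of every $P(\cdot\mid x,a,b)$.

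For bounded $V:\mathbb X\to\mathbb R$, define
$$Q_V(x,a,b)=(1-\gamma)R(x,a,b)+\gamma\sum_yP(y\mid x,a,b)V(y),\qquad (TV)(x)=\operatorname{val}Q_V(x,\cdot,\cdot),$$
where $\operatorname{val}$ is the value of a matrix game. For a stationary policy $\pi$ of $A$, let $(T_\pi V)(x)=\min_b\sum_a\pi(a\mid x)Q_V(x,a,b)$. Both operators are monotone $\gamma$-contractions. Their fixed points are the Nash value $V^*$ and the security level $V^s_\pi$, which $\pi$ guarantees against all history-dependent opponents.

A game is *turn-based with $n$ actions* if each state has a known owner with at most $n$ actions, and the other player's action has no effect there.

A planner can test states for equality and can make two kinds of *call*. A simulator call at $(x,a,b)$ returns a fresh next state and a reward in $[0,1]$ with mean $R(x,a,b)$. An evaluator call at $x$ returns $h(x)$. The *evaluator* $h:\mathbb X\to\mathbb R$ is a random function that is drawn once, independently of the simulator and the planner.

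**Definition 1** *Let $U:\mathbb X\to[0,1]$. The evaluator is $(\epsilon,\delta)$-faulty for $U$ if $|h-U|\le\epsilon$ outside a random set $F$ that contains the states independently, each with probability at most $\delta$.*

The values of $h$ are otherwise unrestricted. In particular, an adversary may choose them after seeing $F$.

Our analysis uses the following more general condition. A *score function* is a step function $\psi$ equal to $c_j$ on $[z_j,z_{j+1})$, where $-\infty=z_1<\dots<z_{J+1}=\infty$ and $c_1<\dots<c_J$. We write $\psi^-$ for its left limit.

**Definition 2** *For $r\ge0$, put*
$$\xi_A(x)=e^{-\psi(h(x)-U(x)+r)},\qquad \xi_B(x)=e^{\psi^-(h(x)-U(x)-r)}.$$
*The evaluator is $(\psi,r,\beta)$-reliable for $U$ if, for every finite $S\subset\mathbb X$, both $E\prod_{x\in S}\xi_A(x)$ and $E\prod_{x\in S}\xi_B(x)$ are at most $\beta^{|S|}$.*

Exponential moments of a monotone score are a familiar tool in robust estimation (Catoni, 2012). The next two propositions are standard in kind, and Appendix A proves them.

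**Proposition 3** *(a) For $0<\delta<1/2$, an $(\epsilon,\delta)$-faulty evaluator is $(\psi,\epsilon,2\sqrt{\delta(1-\delta)})$-reliable, where $J=2$, $z_2=0$ and $c_2=-c_1=\frac12\ln\frac{1-\delta}\delta$.*

*(b) Suppose the errors $h(x)-U(x)$ are independent and satisfy $Ee^{t(h(x)-U(x))}\le e^{t^2\sigma^2/2}$ for all $t$. For any $r>0$ and $\beta>e^{-r^2/2\sigma^2}$, the evaluator is $(\psi,r,\beta)$-reliable for some $\psi$ depending only on $r,\sigma,\beta$.*

For a matrix $M\in\mathbb R^{\mathbb A\times\mathbb B}$ and $\tau>0$, let $\mu_\tau(M)$ be the row strategy in the unique saddle point of $\mu^\top M\nu+\tau\operatorname{Ent}(\mu)-\tau\operatorname{Ent}(\nu)$, where $\operatorname{Ent}$ is Shannon entropy. This is the logit equilibrium of McKelvey and Palfrey (1995).

**Proposition 4** *The strategy $\mu_\tau(M)$ secures at least $\operatorname{val}M-\tau\ln K$. The total variation distance between $\mu_\tau(M)$ and $\mu_\tau(M')$ is at most $|M-M'|_\infty/\tau$.*

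## 3. An Approximation Result for Faulty Evaluations

### 3.1 Look-ahead with Objections

The backup rule has a simple interpretation in the setting of Proposition 3(a). When play first reaches a state $y$, a referee offers to end the game with payoff $h(y)$. Either player may object, which costs that player a point. No offer is made at a state that has been visited before. After $d$ objections, the player who leads in points wins. A player who objects only to faulty offers loses points slowly, while a player who demands more than the true value loses them quickly.

**Definition 5** *Fix $d\ge1$. For $S\subset\mathbb X$ with $|S|\le d$ and a score $s\in\mathbb R$, define $W_{S,s}:\mathbb X\to[0,1]$ by downward induction on $|S|$. If $|S|=d$, let $W_{S,s}\equiv\mathbf 1\{s\ge0\}$. Otherwise, let*
$$W_{S,s}(y)=\max_{j\le J}\min\big\{h(y)-z_j,\;W_{S\cup\{y\},\,s+c_j}(y)\big\}\qquad(y\notin S),\tag{1}$$
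$$W_{S,s}(y)=(TW_{S,s})(y)\qquad(y\in S).\tag{2}$$
*The estimate at $x$ is $\hat V(x)=W_{\emptyset,s_0}(x)$, where $s_0=\frac d2\ln\frac{|\mathbb B|+1}{|\mathbb A|+1}$.*

The right side of (1) lies in $[0,1]$ because $z_1=-\infty$. System (2) is a game on $S$ with prescribed exit values. By contraction it has a unique solution, which is monotone in those values. By induction, $W_{S,s}$ is nondecreasing in $s$. For the score function of Proposition 3(a), equation (1) takes the median of $h(y)$ and two continuation values.

### 3.2 The Error-correction Theorem

An opponent who knows $h$ can choose the visited state, and the action, through which play leaves $S$. The following lemma limits what this achieves. Its proof combines pre-drawn lists of transitions, as in Wilson (1996), with the usual encoding of connected sets in percolation theory.

**Lemma 6** *Let $P_{y,b}$, for $y\in\mathbb X$ and $b\in\mathbb B$, be fixed distributions on $\mathbb X$. Let $\xi(y)\ge0$ be random weights with $E\prod_{y\in S}\xi(y)\le\beta^{|S|}$ for all finite $S$. Put $Z(S)=1$ when $|S|=d$. For $0<|S|<d$, put*
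$$Z(S)=\max_{y\in S,\ b\,:\,P_{y,b}(S^c)>0}\ \sum_{y'\notin S}P_{y,b}(y'\mid S^c)\,\xi(y')\,Z(S\cup\{y'\}),$$
*where an empty maximum is zero. Then $E[\xi(x)Z(\{x\})]\le\big(e(|\mathbb B|+1)\beta\big)^d$.*

**Proof.** Given the weights, grow a set from $\{x\}$ by repeatedly choosing a maximizing pair $(y,b)$ and adding a draw from $P_{y,b}(\cdot\mid S^c)$. Then $\xi(x)Z(\{x\})$ is the conditional expectation of $\prod_{y\in S}\xi(y)$ for the final set $S$, with the product counted as zero if growth stops before size $d$.

Attach to every pair $(y,b)$ an infinite list of independent draws from $P_{y,b}$, with the lists independent of each other and of the weights. Make each conditional draw by reading onward in the relevant list until a state outside the current set appears. Unread entries remain independent of the past, so this gives the correct law. At the end, the prefix read from each list lies in $S$, and every state of $S$ is reachable from $x$ through these prefixes.

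Suppose $|S|=d$. Traverse $S$ breadth-first from $x$. For each state $y$ in order of discovery, and each $b$ in a fixed order, scan the prefix of list $(y,b)$ and record how many states are newly discovered. The record consists of $d|\mathbb B|$ nonnegative integers with sum $d-1$. The lists and the record determine $S$: repeat the traversal, reading each list until the recorded number of new states has appeared.

Hence $S$ belongs to a family of $d$-element sets that depends only on the lists and has at most
$$\binom{d|\mathbb B|+d-2}{d-1}\le\binom{d(|\mathbb B|+1)}{d}\le\big(e(|\mathbb B|+1)\big)^d$$
members. Bound the product over $S$ by the sum of the products over this family. Given the lists, each of these products has expectation at most $\beta^d$. ∎

**Theorem 7** *Let $U:\mathbb X\to[0,1]$ satisfy $|TU-U|\le(1-\gamma)\theta$ at every state reachable from $x$ in fewer than $d$ steps. Let $h$ be $(\psi,r,\beta)$-reliable for $U$. Then*
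$$E\big(|\hat V(x)-U(x)|-r-\theta\big)_+\le2\rho^d,\qquad\rho=e\beta\sqrt{(|\mathbb A|+1)(|\mathbb B|+1)}.$$

**Proof.** We first bound the shortfall $G_{S,s}=(U-r-\theta-W_{S,s})_+$. Only sets $S$ grown from $x$ along possible transitions are considered, so the hypothesis on $U$ holds throughout $S$. Let $|S|<d$.

For $y\notin S$, take the largest $j$ with $z_j\le h(y)-U(y)+r$. Then $h(y)-z_j\ge U(y)-r$ and $c_j=-\ln\xi_A(y)$. Keeping only this term in (1) gives
$$G_{S,s}(y)\le G_{S\cup\{y\},\,s-\ln\xi_A(y)}(y).\tag{3}$$

For each state $y$, fix an optimal row strategy $\mu_y$ of $Q_U(y,\cdot,\cdot)$, and put $P_{y,b}=\sum_a\mu_y(a)P(\cdot\mid y,a,b)$. These distributions do not depend on $h$. For $y\in S$, we have
$$U(y)\le\min_b Q_U(y,\mu_y,b)+(1-\gamma)\theta,\qquad W_{S,s}(y)\ge\min_bQ_{W_{S,s}}(y,\mu_y,b).$$
Subtracting, and using $r\ge0$, we obtain
$$G_{S,s}(y)\le\gamma\max_b\sum_{y'}P_{y,b}(y')\,G_{S,s}(y').\tag{4}$$
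Suppose that $\max_SG_{S,s}$ is positive, and apply (4) at a state $y$ where it is attained. Since $\gamma<1$, the maximizing $b$ has $P_{y,b}(S^c)>0$, and
$$\max_SG_{S,s}\le\sum_{y'\notin S}P_{y,b}(y'\mid S^c)\,G_{S,s}(y').\tag{5}$$

When $|S|=d$, we have $G_{S,s}\le\mathbf 1\{s<0\}\le e^{-s}$. Downward induction using (3) and (5) now gives $\max_SG_{S,s}\le e^{-s}Z(S)$, with $Z$ as in Lemma 6 for the weights $\xi_A$. One more application of (3) yields
$$EG_{\emptyset,s_0}(x)\le e^{-s_0}E[\xi_A(x)Z(\{x\})]\le e^{-s_0}\big(e(|\mathbb B|+1)\beta\big)^d=\rho^d.$$

Now consider the excess $G'_{S,s}=(W_{S,s}-U-r-\theta)_+$. For $y\notin S$, take the largest $i$ with $z_i<h(y)-U(y)-r$, so that $c_i=\ln\xi_B(y)$. The terms of (1) with $j>i$ are at most $U(y)+r$. By monotonicity in the score, the other terms are at most $W_{S\cup\{y\},s+c_i}(y)$. Thus
$$G'_{S,s}(y)\le G'_{S\cup\{y\},\,s+\ln\xi_B(y)}(y).$$
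Inequalities (4) and (5) hold for $G'$ with the players exchanged, and $G'_{S,s}\le e^s$ when $|S|=d$. Therefore $EG'_{\emptyset,s_0}(x)\le e^{s_0}\big(e(|\mathbb A|+1)\beta\big)^d=\rho^d$. Adding the two bounds completes the proof. ∎

This theorem differs from the earlier results in three respects.

1. The rate $\rho$ does not involve $\gamma$. Ordinary look-ahead is only guaranteed to contract errors by $\gamma^d$.
2. The fault probability enters through $\rho^d$. In the bound of Savagaonkar et al., it enters through the additive term $4\delta H$.
3. Althöfer's analysis concerns alternating moves on a tree. Here the moves may be simultaneous, the transitions random, and the state graph arbitrary.

### 3.3 Turn-based Games

In a turn-based game, the owner of a state can be required to repeat the action chosen at the first visit. The device is related to the first-cycle games of Ehrenfeucht and Mycielski (1979).

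Replace the set $S$ by a map $\kappa$ that assigns an action to each state of $S$. At states of $A$, put $\operatorname{opt}=\max$ and $u(y)=-\frac12\ln n$. At states of $B$, put $\operatorname{opt}=\min$ and $u(y)=\frac12\ln n$. Keep the terminal condition of Definition 5, and replace (1) and (2) by
$$W_{\kappa,s}(y)=\max_j\min\Big\{h(y)-z_j,\ \operatorname*{opt}_aW_{\kappa\cup\{y\mapsto a\},\,s+c_j+u(y)}(y)\Big\}\qquad(y\notin S),$$
$$W_{\kappa,s}(y)=Q_{W_{\kappa,s}}(y,\kappa(y))\qquad(y\in S).$$
The estimate is $\hat V(x)=W_{\emptyset,0}(x)$.

**Theorem 8** *In a turn-based game with $n$ actions, Theorem 7 holds for this estimate with $\rho=\beta\sqrt n$.*

**Proof.** At a state of $B$, call every action *allowed*. At a state $y$ of $A$, allow one fixed maximizer of $Q_U(y,\cdot)$. The number $n(y)$ of allowed actions satisfies $n(y)e^{-u(y)}\le\sqrt n$. Consider only maps $\kappa$ that use allowed actions, and define the shortfall $G_{\kappa,s}$ as before.

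For $y\in S$, we have $U(y)\le Q_U(y,\kappa(y))+(1-\gamma)\theta$. As in (4), $G_{\kappa,s}(y)$ is at most $\gamma$ times its expectation at the next state. By iteration, it is at most its expectation at the first state outside $S$, counted as zero if play never leaves $S$. For $y\notin S$, the argument for (3) gives
$$G_{\kappa,s}(y)\le\sum_{a\text{ allowed}}G_{\kappa\cup\{y\mapsto a\},\,s+u(y)-\ln\xi_A(y)}(y).$$
Alternating these two bounds, and ending with $G_{\kappa,s}\le e^{-s}$, we get
$$EG_{\emptyset,0}(x)\le n^{d/2}\,E\prod_{i=1}^d\xi_A(y_i).$$
Here $y_1,\dots,y_d$ are the first $d$ distinct states of a play in which each commitment is uniform among the allowed actions, and the product is zero if fewer states are visited. This play is independent of $h$, so the right side is at most $(\beta\sqrt n)^d$. The excess is bounded by exchanging the players. ∎

## 4. Sampling and Policy Improvement

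### 4.1 The Algorithm

Figure 1 applies the backup rule to a sampled game. Each state is sampled once, however many paths lead to it.

```
Function: correct(x, d, N)
input: state x, depth d, sampling width N
output: an estimate of the value at x

  1. Explore breadth-first from x. At each state at distance less than d,
     read h and draw N simulator samples for each action pair (in a
     turn-based game, for each action of the owner).
  2. Form the game with the empirical transitions and mean rewards.
  3. Return the estimate of Section 3.1 in this game (in a turn-based
     game, the estimate of Section 3.3).
```
*Figure 1: The error-correcting look-ahead algorithm*

**Theorem 9** *Let $h$ be $(\psi,r,\beta)$-reliable for $V^*$. Suppose $\rho<1$, with $\rho$ as in Theorem 7, or as in Theorem 8 for a turn-based game. For $0<\eta\le1/2$, take*
$$d=\Big\lceil\frac{\ln(4/\eta)}{\ln(1/\rho)}\Big\rceil,\qquad N=\Big\lceil CH^2\eta^{-2}d\ln\frac{2KHd}\eta\Big\rceil,$$
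*where $C$ is a large absolute constant. The algorithm makes at most $(KN+1)(K\min\{N,\Lambda\})^d$ calls, and its output satisfies*
$$E\big(|\hat V(x)-V^*(x)|-r\big)_+\le\eta.$$

**Proof.** At most $(K\min\{N,\Lambda\})^d$ states are expanded, which gives the bound on calls. Put $\theta=\eta/4$. The samples at each expansion are fresh. By Hoeffding's inequality, all empirical entries of $Q_{V^*}$ at expanded states are within $(1-\gamma)\theta$ of the true entries, except with probability at most
$$2K(KN)^de^{-2N\theta^2/H^2}\le\theta.$$

Complete the empirical game arbitrarily at unexpanded states, which does not affect the output. This game is independent of $h$. Outside the exceptional event, $U=V^*$ satisfies the residual hypothesis of Theorem 7 or 8 in it. Conditioning on the empirical game, we bound the required expectation by $\theta+\theta+2\rho^d\le\eta$. ∎

For fixed $K$ and $\rho$, the number of calls is $(H/\eta)^{O(\log(1/\eta))}$. If $\Lambda$ is also fixed, it is polynomial in $H/\eta$. By Proposition 3(a) and the inequality $4e^2<30$, the theorem applies to an $(\epsilon,\delta)$-faulty evaluator, with $r=\epsilon$, whenever
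$$\delta\le\frac1{30(|\mathbb A|+1)(|\mathbb B|+1)},\qquad\text{or the game is turn-based and }\ \delta\le\frac1{4n}.\tag{6}$$

### 4.2 A Policy-improvement Result

One difficulty remains in turning estimates into play. Successive decisions use the same $h$, so the states reached may become correlated with the faults. We control this by making the choice of action insensitive to small errors.

Call an opponent *uninformed* if it may know the game and the whole history of states and actions, but has no other access to $h$.

**Theorem 10** *Let $h$ be $(\epsilon,\delta)$-faulty for $U$, where either*

*(a) $U=V^*$ and (6) holds; or*

*(b) $U=V^s_\pi$ for a stationary base policy $\pi$ that the planner can sample, and $\delta\le1/(4|\mathbb B|)$.*

*For $0<\eta\le1/2$, there is a policy whose expected payoff, from any state $x$ and against any uninformed opponent, is at least*
$$(TU)(x)-2H\sqrt{\epsilon\ln K}-\eta.$$
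*The expectation includes the single draw of $h$. For fixed action sets, the policy makes $(H/\eta)^{O(\log(H/\eta))}$ calls per move. If $\Lambda$ is also fixed, it makes $\mathrm{poly}(H/\eta)$ calls per move.*

**Proof.** In case (b), fixing $A$'s play to $\pi$ gives a turn-based game, with all states owned by $B$, whose value is $V^s_\pi$. Its transitions have at most $|\mathbb A|\Lambda$ successors. So Theorem 9 estimates $U$ in both cases.

Put $\zeta=\eta^2/(4H^2\ln K)$ and $\tau=\sqrt{(\epsilon+\zeta)/\ln K}$. At state $y$, draw $\lceil(2K/\zeta)^2\rceil$ transitions for each action pair. Estimate $U$ at each sampled successor by Theorem 9, with accuracy parameter $\zeta/(2K)$, and average to form an estimate $\hat M$ of $Q_U(y,\cdot,\cdot)$. The policy plays $\mu_\tau(\hat M)$. The bounds on calls follow from Theorem 9. For every fixed $y$,
$$E\,|\hat M-Q_U(y,\cdot,\cdot)|_\infty\le\epsilon+K\Big(\frac\zeta{2K}+\frac\zeta{2K}\Big)=\epsilon+\zeta.\tag{7}$$

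Consider the ideal policy $\pi'(y)=\mu_\tau(Q_U(y,\cdot,\cdot))$. In both cases $TU\ge U$. Put $V=TU-H\tau\ln K$. Proposition 4 gives
$$T_{\pi'}V\ge T_{\pi'}U-\gamma H\tau\ln K\ge TU-(1+\gamma H)\tau\ln K=V,$$
and hence $V^s_{\pi'}\ge V$.

Generate the play of $\pi'$ against the given opponent. Its states are independent of $h$. At each of them, compute $\hat M$ with fresh samples, and couple the actual action maximally with the ideal one. By (7) and Proposition 4, the two actions differ at any given time with probability at most $(\epsilon+\zeta)/\tau$. The two plays can be taken to agree until the first difference, and a first difference at time $t$ changes the payoff by at most $\gamma^t$. The expected payoff is therefore at least
$$(TU)(x)-H\tau\ln K-\frac{H(\epsilon+\zeta)}\tau=(TU)(x)-2H\sqrt{(\epsilon+\zeta)\ln K}.$$
The choice of $\zeta$ gives the claim. ∎

### 4.3 Discussion

In case (a) with $\epsilon=0$, the policy is within $\eta$ of the Nash value although a constant fraction of its evaluations are arbitrary.

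In case (b), we have $TV^s_\pi\ge V^s_\pi$ and $|V^*-TV^s_\pi|_\infty\le\gamma|V^*-V^s_\pi|_\infty$. Thus both conclusions of Savagaonkar et al., state-wise safety and sup-norm contraction, hold up to the stated error under a constant rate of persistent faults. This case covers every Markov game at the higher, turn-based fault rate. The price of reusing one draw is that our bound depends on $\sqrt\epsilon$, where theirs depends on $\epsilon$.

## 5. A Matching Lower Bound

### 5.1 A State That Computes a Median

Fix integers $k,p\ge1$ and put $m=2k+1$. Consider a state $x$ with $mp$ children, arranged in $m$ groups of $p$. The players play a variant of hide-and-seek (cf. von Neumann, 1953). Player $B$ hides in a group $b\in\{1,\dots,m\}$, and player $A$ chooses a pair $(i,j)\in\{1,\dots,m\}\times\{0,\dots,p\}$.

- If $i\ne b$, play stays at $x$ with reward $0$.
- If $i=b$ and $j=0$, play stays at $x$ with reward $1$.
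- If $i=b$ and $j\ge1$, play moves to child $j$ of group $i$ with reward $0$.

Let $V_i$ be the largest Nash value in group $i$, and let $V_{\rm med}$ be the median of $V_1,\dots,V_m$. Put $\lambda=(1-\gamma)/\gamma=1/(H-1)$. Let $I=\big(\frac1{k+1},\frac1{k+1/2}\big]$, an interval of length $\omega=1/(m(k+1))$.

**Lemma 11** *The value $V^*(x)$ is a symmetric function of $V_1,\dots,V_m$. If $V_{\rm med}\in I$, then $V_{\rm med}-2m\lambda\le V^*(x)\le V_{\rm med}$.*

**Proof.** Write $v=V^*(x)$, and subtract $\gamma v$ from $Q_{V^*}(x,\cdot,\cdot)$. After dominated rows are deleted, the matrix is diagonal, with entries $g_i=\max\{1-\gamma,\gamma(V_i-v)\}>0$. Its value is $1/\sum_ig_i^{-1}$, since both players can equalize by using weights proportional to $1/g_i$. This value must equal $(1-\gamma)v$, so $v$ solves
$$\Phi(v):=v\sum_{i=1}^m\min\Big\{1,\frac\lambda{(V_i-v)_+}\Big\}=1,$$
where $\lambda/0=\infty$. The function $\Phi$ is symmetric in the $V_i$ and strictly increasing for $v>0$. This proves the first claim.

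At $V_{\rm med}$, at least $k+1$ terms equal one, so $\Phi(V_{\rm med})>1$. At $V_{\rm med}-2m\lambda$, at least $k+1$ terms are at most $1/(2m)$. If this point is positive, $\Phi$ is at most $V_{\rm med}(k+\frac12)\le1$ there. If it is not positive, the lower bound is trivial. ∎

### 5.2 Proof of the Lower Bound

Build a complete tree of depth $D$ from such states, and label its nodes by bits. Call a labeling *critical* if, at every internal node with bit $i$, exactly $k+i$ children have bit $1$, and no two of these lie in the same group. Such labelings adapt the hard inputs of Saks and Wigderson (1986); see also Nguyen and Ramanujan (2024).

The *pivotal* children of a node with bit $1$ are its $t_1=k+1$ children with bit $1$. The pivotal children of a node with bit $0$ are the $t_0=(k+1)p$ members of its all-zero groups. A *pivotal path* goes from the root to a leaf through pivotal children. Flipping every bit on a pivotal path gives a critical labeling in which the same path is pivotal. Flipping is therefore a bijection between the pairs (labeling, pivotal path) with root bit $1$ and those with root bit $0$.

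The next lemma uses a planted path, as in Arias-Castro et al. (2008), together with a truncated second-moment bound.

**Lemma 12** *Let $P_0,P_1,Q$ be distributions with $\mathrm{KL}(Q\|P_i)<\ln t_i$ for $i=0,1$. There are constants $L\in\mathbb N$ and $c_0>0$ for which the following holds at every depth $D=gL$. Draw a fair root bit, and then a uniform critical labeling with that root bit. Give each internal node an independent signal, with law $P_i$ if its bit is $i$. Any algorithm that sees all signals and reads at most $2^{g-1}$ leaf bits misidentifies the root bit with probability at least $c_0$.*

**Proof.** We may fix the algorithm's random seed. Let $\mathcal G$ be the set of sequences of $L$ signals on which $dQ^L/dP_i^L\le t_i^L/4$ for both $i$. By the law of large numbers, we can choose $L$ with $Q^L(\mathcal G)\ge1/2$. Put $\bar Q=Q^L(\cdot\mid\mathcal G)$ and $\varphi_i=d\bar Q/dP_i^L$, so that $\varphi_i\le t_i^L/2$.

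Let $\mathbb P_i$ be the law of the labeling and signals given root bit $i$. Split the internal nodes of each pivotal path into $g$ consecutive blocks of length $L$. Give the path the weight $\prod_{\rm blocks}t_i^{-L}\varphi_i$, which is at most $2^{-g}$. Let $Y$ be the total weight of all pivotal paths.

We claim that $E_iY^2\le t_i^L$. Condition on the labeling, and write $Y=\sum_vX_vY_v$. The sum is over the $t_i^L$ pivotal descendants $v$ at depth $L$, where $X_v\le1/2$ is the weight of the first block and $Y_v$ is the total weight below $v$. The variables $Y_v$ have mean one and are independent of one another and of the $X_v$. Also $E_i\sum_vX_v=1$. Thus
$$E_iY^2\le E_i\Big(\sum_vX_v\Big)^2+E_i\Big[\sum_vX_v^2\Big]\max_vE_iY_v^2\le\frac{t_i^L}2+\frac12\max_vE_iY_v^2,$$
and the claim follows by induction on $g$.

Define a planted law $\mathbb P_i^*$ as follows. Choose a uniform pair (labeling, pivotal path) with root bit $i$. Draw the signals off the path as before, and draw the blocks on the path independently from $\bar Q$. Under this law, the measure of a labeling, signals and path is the $\mathbb P_i$-measure of the labeling and signals, multiplied by the weight of the path. Flipping the bits on the path, while keeping all signals, carries $\mathbb P_1^*$ to $\mathbb P_0^*$.

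Under $\mathbb P_1^*$, the algorithm reads the leaf of the planted path with probability at most $2^{g-1}2^{-g}=1/2$. When it does not, it gives the same answer on the flipped instance. Hence $\mathbb P_0^*(\text{error})+\mathbb P_1^*(\text{error})\ge1/2$. For some $i$, the Cauchy–Schwarz inequality then gives
$$\tfrac14\le\mathbb P_i^*(\text{error})=E_i[Y\mathbf 1_{\rm error}]\le\sqrt{t_i^L\,\mathbb P_i(\text{error})}.$$
Since $t_0\ge t_1$, we may take $c_0=1/(32t_0^L)$. ∎

**Theorem 13** *In each case below there is a constant $c>0$, independent of $H$, with the following property. For all sufficiently large $H$ and every planner making at most $e^{cH}$ calls, there are a finite deterministic game, a state $x$, and an evaluator on which the planner fails as described.*

*(a) Let $|\mathbb A|,|\mathbb B|\ge6$ and $\delta\ge24/K$. The evaluator is $(0,\delta)$-faulty for $V^*$, and the estimate of $V^*(x)$ has expected absolute error at least $c$. Likewise, a policy making at most $e^{cH}$ calls per move has expected loss at least $c$ against an uninformed opponent.*

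*(b) Let $|\mathbb A|=|\mathbb B|=n\ge6$ and $0<r<\min\big\{\sigma\sqrt{2\ln\lfloor(n+2)/4\rfloor},\,n^{-2}\big\}$. The evaluator has independent $N(0,\sigma^2)$ errors, and the estimate misses $V^*(x)$ by more than $r$ with probability at least $c$.*

**Proof.** Choose $0<\Delta'<\Delta\le\omega/2$. Make the leaves absorbing, with reward $1/(k+\frac12)$ for bit $1$ and with reward smaller by $\Delta$ for bit $0$. Let $D=gL$ be the largest multiple of $L$ with $2m\lambda D\le\Delta'$, where $L$ will come from Lemma 12. Then $g=\Omega(H)$.

Apply Lemma 11 inductively from the leaves. In any critical labeling, the value of a node of height $\ell$ and bit $i$ is a number $v_i^\ell$ that does not otherwise depend on the labeling. It satisfies $v_i^0-2m\lambda\ell\le v_i^\ell\le v_i^0$. These bounds keep all values in $I$, and they give
$$\Delta-\Delta'\le v_1^\ell-v_0^\ell\le\Delta+\Delta'.\tag{8}$$
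Simulator calls at internal nodes reveal nothing about the labeling, and any call at a leaf can be answered from its bit. Surplus actions are made copies of existing ones.

*Part (a).* Assume $|\mathbb A|\ge|\mathbb B|$. In the other case, exchange the players in the tree and replace $R$ by $1-R$. Let $m$ be the largest odd integer at most $\min\{|\mathbb B|,|\mathbb A|/2\}$, and put $p=\lfloor|\mathbb A|/m\rfloor-1$. Then $m\ge3$, $p\ge1$, $pm>|\mathbb A|/3$ and $m+2>|\mathbb B|/2$. Consequently
$$t_0t_1=p(m+1)^2/4>K/24,\qquad\text{so}\quad\delta_0:=1/(t_0t_1)<\delta.$$

Let the signal of a node be its bit, flipped with probability $\delta_0$. At an internal node of height $\ell$ with signal $i$, let $h$ report $v_i^\ell$. At leaves let $h$ be exact. This evaluator is $(0,\delta)$-faulty.

Let $Q$ give mass $\alpha=\ln t_1/\ln(t_0t_1)$ to the signal $0$. Since $\delta_0\le\alpha\le1/2$,
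$$\mathrm{KL}(Q\|P_1)<\alpha\ln\frac1{\delta_0}=\ln t_1,\qquad\mathrm{KL}(Q\|P_0)<(1-\alpha)\ln\frac1{\delta_0}=\ln t_0.$$
So Lemma 12 applies. Take $\Delta=\omega/2$ and $\Delta'=\omega/4$. By (8), an estimate of the root value with error below $\omega/8$ identifies the root bit. A planner with at most $2^{g-1}$ calls therefore has expected error at least $c_0\omega/8$ on average over labelings, and hence for some labeling.

For the claim about policies, add an initial state at which $A$ chooses, with reward $0$, between the root and an absorbing state whose value is midway between the two possible root values. Evaluate the initial state using a further independent noisy copy of the root bit. Under either bit, this copy equals $1$ with probability at least $\delta_0$. On that event, the first move is a test covered by Lemma 12. The move is therefore wrong with probability at least $\delta_0c_0$. A wrong move loses at least $\gamma\omega/8$ against a Nash policy of $B$, which is an uninformed opponent.

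*Part (b).* Take $p=1$ and $k+1=\lfloor(n+2)/4\rfloor$. Then $2m\le n$, so $\omega\ge4/n^2>4r$. We can choose $\Delta$ and $\Delta'$ so that
$$2r<\Delta-\Delta',\qquad a:=(\Delta+\Delta')/2<\sigma\sqrt{2\ln(k+1)}.$$
Lemma 12 applies with $P_1=N(a,\sigma^2)$, $P_0=N(-a,\sigma^2)$ and $Q=N(0,\sigma^2)$, because both divergences equal $a^2/2\sigma^2$.

By (8), $f_\ell=(v_1^\ell-v_0^\ell)/(2a)\le1$. At an internal node of height $\ell$, multiply the signal by $f_\ell$, add $(v_0^\ell+v_1^\ell)/2$, and add independent $N(0,(1-f_\ell^2)\sigma^2)$ noise. At a leaf, add $N(0,\sigma^2)$ noise to its value. This produces the required evaluator. An estimate within $r$ of the root value identifies the root bit, and Lemma 12 completes the proof. ∎

### 5.3 Discussion

Condition (6) and Theorem 13(a) locate the tolerable fault rate within an absolute constant factor. They also separate the two kinds of game. For large $n$ and $24/n^2\le\delta\le1/(4n)$, estimation to any fixed accuracy takes polynomially many calls in every turn-based game with $n$ actions. In $n\times n$ games, some fixed accuracy takes exponentially many.

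For Gaussian errors, the bounds agree in the leading constant as well. By Proposition 3(b) and Theorem 9, polynomially many calls attain any accuracy above $\sigma\sqrt{2\ln(e(n+1))}$ in $n\times n$ games, with any fixed confidence. Provided $\sigma\sqrt{2\ln n}\le n^{-2}$, Theorem 13(b) then shows that the best such accuracy is
$$\sigma\sqrt{2\ln n+O(1)}.$$
In turn-based games, any accuracy above $\sigma\sqrt{\ln n}$ is attainable.

## 6. Conclusions

We showed that look-ahead can correct independent, persistent evaluation faults in every zero-sum, discounted Markov game, at a fault rate that depends on neither the discount factor nor the number of states. When each player has at least six actions, the largest such rate compatible with polynomial sampling is $\Theta(1/(|\mathbb A||\mathbb B|))$. We derived near-Nash and policy-improvement guarantees against uninformed opponents from this result.

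Several questions remain open. We have not determined the exact constant in the threshold, or whether simultaneous-move games without cycles tolerate a rate of higher order. We also do not know whether the cost in Theorem 10 can be made polynomial for arbitrary transitions, or its dependence on $\epsilon$ linear.

## Appendix A. Proofs of Basic Propositions

**Proof of Proposition 3.** (a) Outside $F$, we have $h-U+\epsilon\ge0$ and $h-U-\epsilon\le0$, so $\xi_A=\xi_B=e^{-c_2}$. On $F$, both are at most $e^{c_2}$. These upper bounds are independent across states, and each has mean at most
$$(1-\delta)e^{-c_2}+\delta e^{c_2}=2\sqrt{\delta(1-\delta)}.$$

(b) Put $\psi_0(z)=rz/\sigma^2$. The hypothesis bounds both $Ee^{-\psi_0(h-U+r)}$ and $Ee^{\psi_0(h-U-r)}$ by $e^{-r^2/2\sigma^2}$. Clip $\psi_0$ to $[-C,C]$, and choose a score function $\psi$ uniformly within $1/C$ of the clipped function. Then $E\xi_A(x)$ and $E\xi_B(x)$ are at most $e^{1/C}(e^{-r^2/2\sigma^2}+e^{-C})$, which is at most $\beta$ for large $C$. Independence gives the bounds on products. ∎

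**Proof of Proposition 4.** Let $(\mu,\nu)$ be the saddle point for $M$. The saddle value is at least $\operatorname{val}M-\tau\ln|\mathbb B|$. For each column $b$, it is at most $(\mu^\top M)_b+\tau\ln|\mathbb A|$. This proves the first claim.

The saddle point satisfies $\tau\ln\mu=M\nu$ and $\tau\ln\nu=-M^\top\mu$, up to additive constants. Let $(\mu',\nu')$ be the saddle point for $M'$. Subtract the two sets of equations, and take inner products with $\mu-\mu'$ and $\nu-\nu'$. The cross terms cancel, leaving
$$\tau\langle\mu-\mu',\ln\mu-\ln\mu'\rangle+\tau\langle\nu-\nu',\ln\nu-\ln\nu'\rangle=(\mu-\mu')^\top(M-M')\nu'-\mu'^\top(M-M')(\nu-\nu').$$
Put $a=\|\mu-\mu'\|_1$ and $b=\|\nu-\nu'\|_1$. Pinsker's inequality gives $\tau(a^2+b^2)\le|M-M'|_\infty(a+b)$. Hence $a\le a+b\le2|M-M'|_\infty/\tau$. The total variation distance is $a/2$, which proves the second claim. ∎
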